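# Universality and Sharp Stability of Guided Variational Image Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Guided Variational Decomposition (GVD) of Lanza, Morigi, Wen and Yang separates cartoon from texture by minimizing a quadratic energy with two independent pixel-wise weight maps. We ask how much this energy restricts the output when the weights are free. We prove that one fixed pair of two-valued weight maps can, on a fine enough grid, approximate any bounded linear operator that preserves constants and means, uniformly on any compact class of images. At a fixed resolution, we give a condition with an optimal constant under which an arbitrary mosaic is obtained as the cartoon of a given image. Finally, we determine the exact worst-case Lipschitz constant of the decomposition as a function of how far the two weighted norms are from being dual. Any bound on this duality defect rules out universality.

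## 1. Introduction

Cartoon–texture decomposition writes an image $f$ as the sum of a piecewise smooth part $c$ and an oscillatory part $t$. Variational methods define the two parts through an energy, which is also what makes the result interpretable. Recent methods keep the energy and let a network choose its coefficients.

The GVD model [1] is of this kind. For an $h\times w$ image $f$, it computes

$$
\min_{c,\xi}\ \frac12\|c-\nabla^\top\xi-f\|^2+\frac{\lambda_1}{2}\|\nabla c\|_{W_1}^2+\frac{\lambda_2}{2}\|\xi\|_{W_2}^2,\qquad t=-\nabla^\top\xi . \tag{1.1}
$$

Here $\lambda_1,\lambda_2>0$, the matrices $W_1,W_2$ are positive and diagonal, and $\|z\|_W^2=z^\top Wz$. The cartoon and texture norms are dual when $W_2=W_1^{-1}$. The authors of [1] deliberately drop this relation and learn both maps.

This raises the question of which decompositions (1.1) can produce. With a single weight map the possibilities are limited: the smoother $(I+\lambda\nabla^\top W\nabla)^{-1}$ is a symmetric averaging operator for every $W$. We show that two independent maps behave very differently.

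Our contributions are the following.

- **Universality (Theorem 4.1).** As the grid is refined, the linear maps $f\mapsto c$ approximate exactly those operators that preserve constants and means. Examples are rotation by a right angle and contrast reversal. Isotropic weights with two values suffice.
- **A sharp criterion at fixed resolution (Theorem 4.4).** Every mosaic with the right mean is an attainable cartoon of $f$ if its distance from the block medians of $f$ is less than the texture content of $f$.
- **The exact stability constant (Theorem 5.1).** If $W_1W_2$ has condition number at most $K$, the best Lipschitz constant of $f\mapsto(c,t)$ valid for all grids and weights is $\big((K^{1/2}+6+K^{-1/2})/8\big)^{1/2}$.

Section 2 discusses earlier work, and Section 3 rewrites the model in terms of two graph Laplacians. Sections 4 and 5 state the results on expressivity and stability. Section 6 evaluates them for the settings of [1], and Section 7 discusses their limits. The longer proofs are in Appendix A.

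## 2. Related Work

Meyer [2] proposed measuring texture in a norm dual to the cartoon norm, and Osher, Solé and Vese [3] used $H^{-1}$ for this purpose. With constant weights, the $H^1$–$H^{-1}$ model is a low-pass/high-pass filter pair [4]. Weight maps predicted by a network appear in [5], among others. The analysis in [1] covers well-posedness, fixed points of the reweighting, and stability for frozen weights, but not the range of the model.

The closest study of such a range that we know is by Hintermüller, Papafitsoros and Rautenberg [6]. For one-dimensional weighted total variation, they show that weights can create jumps and recover piecewise constant data, but cannot increase the total variation.

Realizability has been studied more fully for composite materials. Camar-Eddine and Seppecher [7, 8] determined the limits of three-dimensional diffusion and elasticity energies at unbounded contrast. Milton and Seppecher [9] characterized the responses of electrical and elastic networks. We borrow from this literature the use of thin, highly conducting connections. The responses obtained there are symmetric, and those of scalar diffusion also obey a maximum principle. Neither restriction survives in our planar scalar model.

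Problem (1.1) is a diagonally weighted least-squares problem. For a fixed matrix, the solutions of such problems are bounded uniformly in the weights [10] and lie in the convex hull of the solutions of square subsystems [11]. The associated projections are studied in [12]. Lemma A.1 is a quantitative instance of the familiar degeneration to a subsystem; see [13] for the corresponding limit of one Laplacian. Our contribution is to identify what these limits can do on an image grid. The constant $\Gamma$ in Section 5 has the form known from the Kantorovich inequality [14], with $K^{1/2}$ in place of the condition number.

## 3. Two-Laplacian form of the GVD model

Let $V$ be the $h\times w$ pixel grid, with $h,w\ge2$. We write $u(S)=\sum_{x\in S}u(x)$ and denote the indicator of $S$ by $1_S$.

Each row of $\nabla$ is a difference between neighboring pixels, and we call it an *edge*. Every pixel *owns* one horizontal and one vertical edge. As in [1], these are forward differences, replaced by backward ones where the grid ends. The weights are *isotropic* if, in each $W_i$, the two edges of every pixel have equal weight. The experiments in [1] mainly use this variant.

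For edge conductances $a\ge0$, put $L_a=\nabla^\top\operatorname{diag}(a)\nabla$. A pixel meets at most six edges, so $\|L_a\|\le12\max_e a_e$. To (1.1) we associate

$$
a_e=\lambda_1(W_1)_{ee},\qquad b_e=\frac1{\lambda_2(W_2)_{ee}} .
$$

**Proposition 3.1.** *The output $(c,t)$ of (1.1) and its residual $r$ satisfy*

$$
f=c+r+t,\qquad r=L_ac,\qquad t=L_br. \tag{3.1}
$$

*For all $a,b\ge0$ this system has a unique solution, which depends continuously on $(a,b)$. With $M=I+L_b$, we have $c=Tf$, where*

$$
T=(I+ML_a)^{-1}=M^{1/2}\big(I+M^{1/2}L_aM^{1/2}\big)^{-1}M^{-1/2}. \tag{3.2}
$$

*Moreover, $T1=T^\top1=1$ and $\|r\|,\|t\|\le\|f-c\|$.*

*Proof.* Stationarity in $c$ gives $r=L_ac$. Stationarity in $\xi$ gives $\xi=-\operatorname{diag}(b)\nabla r$, hence $t=L_br$. Eliminating $r$ and $t$ yields (3.2), whose middle factor is the inverse of a positive definite matrix. Both Laplacians annihilate constants, so $T1=T^\top 1=1$. Finally, $r=M^{-1}(f-c)$ and $t=(I-M^{-1})(f-c)$, with $0\prec M^{-1}\preceq I$. ∎

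We will use the following formula twice. Suppose that the edges with $b_e>0$ form a spanning tree, and let $V_e$ be either component of the tree after deleting $e$. If $t(V)=0$, the flux through $e$ must be $t(V_e)$. The solutions of $L_b\rho=t$ are therefore

$$
\rho=\sum_e\frac{t(V_e)}{b_e}\,1_{V_e}+\text{const}. \tag{3.3}
$$

## 4. Expressivity Analysis for GVD

### 4.1. Universality of Fixed Weight Maps

We identify $h\times h$ images with piecewise constant functions on $\Omega=(0,1)^2$. Let $E_h$ be the operator on $L^2(\Omega)$ that averages over pixels.

**Theorem 4.1 (Universality).** *Let $A$ be a bounded linear operator on $L^2(\Omega)$ such that*

$$
A1=1,\qquad \int_\Omega Af=\int_\Omega f\quad\text{for all }f. \tag{4.1}
$$

*Let $\mathcal F\subset L^2(\Omega)$ be compact and let $\varepsilon>0$. For every sufficiently large $h$, there are $\omega\in(0,1)$ and isotropic weights $W_1,W_2$ with diagonal entries in $\{\omega,1\}$ with the following property. For $\lambda_1=\lambda_2=1$, the decomposition $(c,t)$ of $E_hf$ satisfies*

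$$
\|c-Af\|_{L^2}+\|t-(f-Af)\|_{L^2}\le\varepsilon\qquad\text{for all }f\in\mathcal F .
$$

The conditions (4.1) are necessary by Proposition 3.1, so the theorem characterizes the approximable operators. The weights do not depend on the individual image. For example, $\mathcal F$ may consist of all images with values in $[0,1]$ and total variation at most a given bound.

In the proof, the two weight maps encode two partitions of the grid. The cartoon is nearly constant on each cell of the first, and the texture has nearly zero sum on each cell of the second. The operator $A$ is stored in the areas in which the cells overlap.

**Corollary 4.2 (Arbitrary labels can be fitted).** *Let $1,f^{(1)},\dots,f^{(N)}$ be linearly independent in $L^2(\Omega)$. Let $c^{(i)}\in L^2(\Omega)$ be any function with the same mean as $f^{(i)}$. Then the mean squared training error for the labels $(c^{(i)},f^{(i)}-c^{(i)})$, minimized over a single pair of weight maps shared by all samples, tends to zero as $h\to\infty$.*

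*Proof.* Set $A1=1$ and $Af^{(i)}=c^{(i)}$, and let $A$ vanish on the orthogonal complement of these inputs. Then (4.1) holds, and Theorem 4.1 applies. ∎

**Remark 4.3.** Theorem 4.1 fails for one-dimensional signals. There $T^{-1}$ is pentadiagonal with nonzero outer diagonals. If $f$ vanishes on the left half of the interval, then $c$ on that half is a linear function of its first two entries. Hence $T$ cannot approximate the reflection of three orthonormal signals supported on the right half.

### 4.2. Attainable Cartoons at a Fixed Resolution

We now fix the grid and the image, and allow general positive weights. We call $g$ *attainable from $f$* if $(c,t)\to(g,f-g)$ along some sequence of weights.

Let $k\ge8$ be a multiple of $4$ dividing $h$ and $w$. Divide $V$ into $k\times k$ blocks $B_1,\dots,B_m$, with $m\ge2$. A *mosaic* is an image $g=\sum_jg_j1_{B_j}$.

We measure texture on sample sets $F_j\subset B_j$ that depend only on $h,w,k$. To define them, start from two interlocking combs:

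- $X_0$ consists of row $1$ and, in rows $2,\dots,h-1$, the columns congruent to $1$ modulo $4$.
- $Y_0$ consists of row $h$ and, in rows $2,\dots,h-1$, column $w$ and the columns congruent to $3$ modulo $4$.

The combs are connected and adjacent to each other, and every remaining pixel is adjacent to both. Each block has at least $(k-2)^2/2$ remaining pixels and satisfies

$$
1-2k\le|X_0\cap B_j|-|Y_0\cap B_j|\le k .
$$

In each block, move remaining pixels in raster order into one of the combs until

$$
|Y_0\cap B_j|=|X_0\cap B_j|+1. \tag{4.2}
$$

This takes at most $2k-2$ moves. Let $F_j$ be the set of pixels still unassigned. Its size is odd and at least $5$, and equals $k^2/2-1$ for blocks away from the border.

Let $\mu_j$ be the median of $f$ on $F_j$, and define the *texture content*

$$
D(f)=\sum_{j=1}^m\sum_{x\in F_j}|f(x)-\mu_j| .
$$

**Theorem 4.4 (Attainable mosaics).** *Every mosaic $g$ with $g(V)=f(V)$ and*

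$$
\sum_{j=1}^m|g_j-\mu_j|<D(f) \tag{4.3}
$$

*is attainable from $f$. On each such grid, the statement becomes false if $D(f)$ is multiplied by any constant greater than $1$.*

The left side of (4.3) has one term per block, while the right side has about $k^2/2$. A faint texture therefore permits a large change of the cartoon.

## 5. Stability Analysis for GVD

### 5.1. The Duality Defect

Define the *duality defect* $K$ and the constant $\Gamma$ by

$$
K=\frac{\max_e(W_1W_2)_{ee}}{\min_e(W_1W_2)_{ee}}=\frac{\max_e a_e/b_e}{\min_e a_e/b_e},\qquad \Gamma=\frac{K^{1/4}+K^{-1/4}}2 .
$$

Thus $K=1$ exactly when $W_2$ is a multiple of $W_1^{-1}$. A bound on $K$ does not limit the contrast of either map separately.

### 5.2. Theoretical Results

**Theorem 5.1 (Exact stability constant).** *For all $\alpha>0$ and $\beta\ge0$, the vector $v=\alpha t+\beta r$ satisfies*

$$
\|c-v\|\le\Gamma\,\|c+v\|. \tag{5.1}
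$$

*Consequently,*

$$
\|c\|^2+\|t\|^2\le\frac{K^{1/2}+6+K^{-1/2}}{8}\,\|f\|^2. \tag{5.2}
$$

*For every $K\ge1$, both constants are optimal over all grids and all parameters with defect at most $K$.*

For frozen weights the decomposition is linear, so (5.2) is a Lipschitz bound. It does not depend on the grid or on $\lambda_1,\lambda_2$.

**Corollary 5.2 (Universality needs unbounded defect).** *For every $f$,*

$$
\|Tf+f\|\ge\frac4{\Gamma+3}\|f\| .
$$

*In particular, reversing the contrast of a nonzero image of mean zero to relative accuracy $\varepsilon<1$ requires $K\ge(4/\varepsilon-3)^4$.*

*Proof.* Taking $v=(f-c)/2$ in (5.1) gives $\|3c-f\|\le\Gamma\|c+f\|$. Now use $4f=3(c+f)-(3c-f)$ and $\Gamma\le K^{1/4}$. ∎

If the weights are clipped to $[\omega,1]$, then $K\le\omega^{-2}$ and the Lipschitz constant is $O(\omega^{-1/2})$. This order is attained within the clipped class.

**Proposition 5.3 (Clipped weights).** *There is an absolute constant $c_0>0$ with the following property. For all sufficiently small $\omega$, some isotropic weights with values in $\{\omega,1\}$, on a grid with $O(\log(1/\omega))$ pixels, give $\|T\|\ge c_0\,\omega^{-1/2}$.*

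## 6. Examples

The numbers below are evaluations of the theorems, not experiments.

**Example 1: Mosaics.** Take $128\times128$ images with values in $[0,1]$, the size used in [1], and let $k=16$. There are $64$ blocks and $7550$ sample pixels. Suppose that the sample pixels deviate from their block medians by at least $2.2$ gray levels out of $255$ on average. Then $D(f)>64$. By Theorem 4.4, every mosaic with values in $[0,1]$ and the same mean as $f$ is attainable from $f$.

**Example 2: Stability.** For $\omega=0.01$, the stability constant reported in [1] is about $1497$. It bounds the change in $(c,\xi)$, and hence in $c$. For the output pair $(c,t)$, Theorem 5.1 gives a constant below $3.65$ at every image size. Corollary 5.2 gives $\|Tf+f\|\ge0.49\|f\|$ for the same weights.

## 7. Conclusion

With unrestricted weights, preservation of constants and means is the only constraint that the GVD energy places on its limiting filters. Any further guarantee must come from restrictions on the weights. The duality defect is one such restriction. It gives an exact stability constant while still allowing arbitrarily strong adaptation to edges.

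These results concern what the model can express, and we do not claim that a trained network produces the weights constructed here. Theorem 4.1 gives no rate for $h$ or $\omega$, and Theorem 4.4 uses anisotropic weights. Finding the optimal rates, and describing the approximable operators at a given finite defect, remain open.

## Appendix A. Proofs and technical estimates

### A.1. Two auxiliary lemmas

The *stencil* of a pixel is the set of endpoints of the two edges it owns. Given a partition of $V$, we call an edge *strong* if the stencil of its owner lies in a single cell. The partition is *admissible* if every cell is connected by strong edges.

Let $\mathcal P=(P_l)$ and $\mathcal Q=(Q_j)$ be admissible partitions with $m$ cells each, and suppose that the overlap matrix $(|Q_j\cap P_l|)_{j,l}$ is invertible. Let $\Pi f$ be the unique image that is constant on each $P_l$ and has the same sum as $f$ on each $Q_j$. Then $\Pi$ is a projection, and $p:=\|\Pi\|\ge1$.

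Let $L_P$ and $L_P'$ be the unit-conductance Laplacians of the $\mathcal P$-strong edges and of the other edges. Define $L_Q$ and $L_Q'$ in the same way. Let $\gamma\in(0,1]$ be a lower bound for the nonzero eigenvalues of $L_P$ and $L_Q$.

**Lemma A.1 (Two partitions).** *Take $\lambda_1=\lambda_2=1$. Let $W_1$ equal $1$ on the $\mathcal P$-strong edges and $\omega$ elsewhere. Let $W_2$ equal $\omega$ on the $\mathcal Q$-strong edges and $1$ elsewhere. These weights are isotropic. If $\tau:=700(p/\gamma)^2\omega\le1/2$, then*

$$
\|c-\Pi f\|+\|r\|\le4\tau p\|f\| .
$$

*Proof.* Whether an edge is strong depends only on its owner, which gives isotropy. System (3.1) reads

$$
r=L_Pc+\omega L_P'c,\qquad f-c=r+\omega^{-1}L_Qr+L_Q'r. \tag{A.1}
$$

By admissibility, $\Pi$ has range $\ker L_P$ and $\Pi^\top$ has range $\ker L_Q$. Hence $\Pi^\top L_P=0$ and $\Pi L_Q=0$. Since $\|I-\Pi\|\le2p$, every $u$ also satisfies

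$$
\|(I-\Pi)u\|\le\frac{2p}\gamma\|L_Pu\|,\qquad\|(I-\Pi^\top)u\|\le\frac{2p}\gamma\|L_Qu\| .
$$

Put $Z=\|c\|+\|f\|$, so that $\|r\|\le\|f-c\|\le Z$. From (A.1) we get $\|\Pi^\top r\|\le12p\omega Z$ and $\|L_Qr\|\le14\omega Z$. Therefore $\|r\|\le40p\omega Z/\gamma$. Using (A.1) again,

$$
\|(I-\Pi)c\|\le\frac{2p}\gamma\big(\|r\|+12\omega Z\big),\qquad\|\Pi(f-c)\|\le13p\|r\| .
$$

Adding these bounds gives

$$
\|c-\Pi f\|+\|r\|\le\frac{16p}\gamma\|r\|+\frac{24p}\gamma\omega Z\le\tau Z .
$$

In particular $Z\le(p+1)\|f\|+Z/2$, so $Z\le4p\|f\|$. ∎

**Lemma A.2 (Admissible approximation).** *Divide $\Omega$ into finitely many rectangles with labels in $\{1,\dots,m\}$, each label being used. Let $S_j$ be the union of the rectangles labeled $j$, and let $\zeta>0$. For all large $h$, the $h\times h$ grid has an admissible partition $(P_j)$ such that each $P_j\triangle S_j$ has area at most $\zeta$.*

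*Proof.* **Connecting the labels.** Shrink the rectangles to disjoint closed rectangles inside $\Omega$, losing total area less than $\zeta$. The complement in $\Omega$ of finitely many disjoint closed polygonal discs is connected. So any two of the discs can be merged into one by a thin corridor that avoids the others. Repeat this until there is one disc $G_j$ for each label.

Add to $G_1$ a thin closed frame along $\partial\Omega$, together with an arc joining it to the frame, both avoiding the other discs. The sets $G_j$ are now disjoint, compact and connected.

**Passing to pixels.** Let $H=\{0,\pm e_1,\pm e_2,\pm(e_1-e_2)\}\subset\mathbb Z^2$. The function $x_1+3x_2$ takes each residue modulo $7$ once on $H$. Hence the sets $H+z$ with $z_1+3z_2\equiv0\pmod7$ tile $\mathbb Z^2$. Consider the tiles that meet $V$, and call two of them adjacent if they contain neighboring pixels of $V$.

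Give a tile the label $j$ if one of its closed pixels meets $G_j$. For large $h$, no tile gets two labels, and the tiles of each label form a connected family. Label the other tiles one at a time, always copying the label of an adjacent tile. The families remain connected. Let $P_j$ be the set of pixels in tiles labeled $j$. It contains the shrunken rectangles labeled $j$, which gives the area bound.

**Admissibility.** For large $h$, the ten outermost layers of pixels lie in $P_1$. The nine outermost layers are then connected by strong edges. They contain all pixels of the tiles that meet the outermost layer, and of the tiles adjacent to those.

It remains to treat tiles that avoid the outermost layer, where the stencil of $x$ is $\{x,x+e_1,x+e_2\}$. The tile $H$ is the union of the stencils of $0$, $-e_1$ and $-e_2$, all of which contain $0$. So each such tile is connected by strong edges.

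The tiles adjacent to $H$ are its translates by $\pm(1,2)$, $\pm(3,-1)$ and $\pm(2,-3)$. For the three positive signs, take the stencils of $(0,1)$, $(1,-1)$ and $(1,-2)$, respectively. Each lies in the union of the two tiles and meets both. By translation, adjacent tiles with equal labels are always joined by a strong edge. ∎

### A.2. Proof of Theorem 4.1

Each step introduces an error that can be made arbitrarily small, uniformly on $\mathcal F$. The parameters are chosen in the order in which they appear.

**Step 1: Reduction to a matrix.** The operators $A_k=E_kAE_k$ are uniformly bounded and converge strongly to $A$. They therefore converge uniformly on $\mathcal F$. Fix a large $k$, and let $B_1,\dots,B_m$ be the $m=k^2$ averaging squares.

If $\bar f\in\mathbb R^m$ lists the averages of $f$ on these squares, then $A_kf=\sum_j(\mathsf A\bar f)_j1_{B_j}$ for a matrix $\mathsf A$. By (4.1), all rows and columns of $\mathsf A$ sum to $1$.

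**Step 2: Encoding the matrix in areas.** Fix a small $\sigma\in(0,1)$. Choose $\eta\in(0,1)$ so small that all the numbers

$$
\pi_{ilj}=\frac1{m^2}\Big[(1-\sigma)\delta_{il}+\frac\sigma m+\eta\Big(\delta_{jl}+\mathsf A_{ji}-\frac2m\Big)\Big],\qquad1\le i,l,j\le m,
$$

are positive. The row and column sums of $\mathsf A$ give

$$
\begin{aligned}
\sum_j\pi_{ilj}&=\frac{1-\sigma}m\delta_{il}+\frac\sigma{m^2},\\
\mathsf C_{jl}:=\sum_i\pi_{ilj}&=\frac{1-\eta}{m^2}+\frac\eta m\delta_{jl},\\
\mathsf D_{ji}:=\sum_l\pi_{ilj}&=\frac{1-\eta}{m^2}+\frac\eta m\mathsf A_{ji}.
\end{aligned} \tag{A.2}
$$

Thus $\mathsf C$ is positive definite, $\mathsf D=\mathsf C\mathsf A$, and $\sum_{l,j}\pi_{ilj}=1/m$ is the area of $B_i$.

**Step 3: Two partitions of the square.** Cut each $B_i$ into $\nu$ equal vertical strips. Cut each strip, always in the same order, into $m^2$ vertical substrips indexed by $(l,j)$, with areas $\pi_{ilj}/\nu$. Let $S_l$ be the union of all substrips with first index $l$, and $S_j'$ the union of those with second index $j$.

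The area of $S_j'\cap S_l$ is $\mathsf C_{jl}$. So the function that is constant on each $S_l$ and has the same integral as $f$ on each $S_j'$ is

$$
\Pi_\nu f=\sum_{l,j}(\mathsf C^{-1})_{lj}\Big(\int_{S_j'}f\Big)1_{S_l}. \tag{A.3}
$$

As $\nu\to\infty$, the indicator $1_{S_j'}$ converges weakly in $L^2$ to $\sum_im\mathsf D_{ji}1_{B_i}$. Hence $\int_{S_j'}f\to(\mathsf D\bar f)_j$, uniformly on the compact set $\mathcal F$. With $y=\mathsf C^{-1}\mathsf D\bar f=\mathsf A\bar f$, it follows that $\Pi_\nu f-\sum_ly_l1_{S_l}\to0$ uniformly on $\mathcal F$.

The first line of (A.2) is the area of $B_i\cap S_l$. Therefore

$$
\Big\|\sum_ly_l1_{S_l}-A_kf\Big\|_{L^2}^2=\frac\sigma{m^2}\sum_{i,l}(y_l-y_i)^2\le2\sigma\|A\|^2\|f\|_{L^2}^2 .
$$

For small $\sigma$ and large $\nu$, the operator $\Pi_\nu$ is thus as close to $A$ on $\mathcal F$ as we wish. Fix such a $\nu$.

**Step 4: The weights.** Apply Lemma A.2 separately to $(S_l)$ and $(S_j')$, obtaining admissible partitions $\mathcal P$ and $\mathcal Q$. As $\zeta\to0$, the indicators of their cells converge in $L^2$, and their matrix of overlap areas converges to $\mathsf C$.

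For small $\zeta$ this matrix is invertible. The operator $\Pi E_h$ is then given by (A.3) with the new cells and the new matrix, so it is as close to $\Pi_\nu$ in operator norm as we wish. Fix such a $\zeta$ and any $h$ large enough for Lemma A.2.

Finally, let $\omega\to0$ in Lemma A.1. Uniformly on $\mathcal F$, we get $c\to\Pi E_hf$ and $r\to0$. This proves the estimate for $c$. The estimate for $t=E_hf-c-r$ follows because $E_hf\to f$ uniformly on $\mathcal F$. ∎

### A.3. Proof of Theorem 4.4

The attainable set is closed and (4.3) is strict. After a small perturbation of $g$ that preserves its sum, we may therefore assume $g_j\ne\mu_j$ for all $j$. Put $t=f-g$.

**Step 1: An almost balanced cut.** Write $|F_j|=2s_j+1$, sort $F_j$ by the values of $f$, and let $x_j$ be the middle pixel. Then $t(x_j)=\mu_j-g_j\ne0$.

Form $X^+$ by adding to $X_0$ the $s_j$ highest pixels of every $F_j$, and form $X^-$ by adding the $s_j$ lowest. By (4.2), both sets have exactly $k^2/2-1$ pixels in each block. Hence

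$$
t(X^+)-t(X^-)=f(X^+)-f(X^-)=D(f).
$$

Define

$$
S^+=X^+\cup\{x_j:t(x_j)<0\},\qquad S^-=V\setminus\big(X^-\cup\{x_j:t(x_j)>0\}\big).
$$

Since $t(V)=0$, we have $t(S^+)+t(S^-)=D(f)-\sum_j|t(x_j)|>0$. So one of these two sets, which we call $S$, has $t(S)>0$. In either case there is a number $\theta$, independent of $j$, such that

$$
|S\cap B_j|=\theta-\tfrac12\operatorname{sign}t(x_j). \tag{A.4}
$$

Indeed, $\theta=(k^2-1)/2$ for $S^+$ and $\theta=(k^2+1)/2$ for $S^-$.

**Step 2: The texture weights.** Each of $S$ and $V\setminus S$ consists of one comb and some sample pixels. Choose a spanning tree of each set in which the sample pixels are leaves. Join the two trees by an edge between the combs.

Give the joining edge conductance $t(S)$. Give the leaf edge at $x_j$ conductance $1/R_j$, where $R_j>0$ is to be chosen. Give all other tree edges conductance $1/\epsilon$, and set $b=0$ off the tree. By (3.3), a solution of $L_b\rho=t$ is

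$$
\rho=1_S-\frac\theta{k^2}+\sum_jR_j\,t(x_j)1_{\{x_j\}}+\epsilon\rho',
$$

where $\rho'$ does not depend on $\epsilon$ or on the $R_j$. By (A.4),

$$
\rho(B_j)=-\tfrac12\operatorname{sign}t(x_j)+R_j\,t(x_j)+\epsilon\rho'(B_j).
$$

Take $\epsilon$ so small that $|\epsilon\rho'(B_j)|<1/2$ for all $j$. Then there are positive $R_j$ for which every $\rho(B_j)$ vanishes.

**Step 3: The cartoon weights.** Let $a=1$ on edges inside blocks and $a=0$ on the others. Then $L_ag=0$. Since $\rho$ has zero block sums, $\rho=L_a\phi$ for some $\phi$. For $s>0$, the triple

$$
(c,r,t)=(g+\phi/s,\ \rho/s,\ t)
$$

solves (3.1) with conductances $(a,sb)$ and datum $f+(\phi+\rho)/s$.

On the zero-sum subspace, the condition number of $I+sL_b$ is at most that of $L_b$. By Proposition 3.1, the solution operators are therefore bounded uniformly in $s$. It follows that the decomposition of $f$ itself tends to $(g,t)$ as $s\to\infty$. For each $s$, continuity allows us to replace the zero conductances by small positive ones. Thus $g$ is attainable.

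**Step 4: Optimality.** Let $f=1_{\{x\}}-1_{\{y\}}$ for distinct $x,y\in F_1$. All medians vanish and $D(f)=2$. Let $g=s\chi$, where $\chi=1_{B_1}-1_{B_2}$ and $s>0$. The left side of (4.3) is $2s$, so it suffices to show that attainability forces $s\le1$.

Consider any output with $\|c-g\|_\infty<s/2$. On every edge where $\nabla\chi\ne0$, the differences $\nabla c$ and $\nabla\chi$ have the same sign. Since $\chi(V)=0$, the layer-cake formula gives

$$
0<\langle L_ac,\chi\rangle=\langle r,\chi\rangle=\int_{\mathbb R}\chi(\{r>z\})\,dz .
$$

So some superlevel set $U$ of $r$ has $\chi(U)>0$. As $\chi(U)$ is an integer, $\chi(U)\ge1$.

We have $r(U)\ge0$, because $U$ is a superlevel set and $r(V)=0$. We also have $(L_br)(U)\ge0$, because $r$ decreases along every edge leaving $U$. By (3.1),

$$
s-\|c-g\|_1\le c(U)\le f(U)\le1 .
$$

Letting $c\to g$ gives $s\le1$. ∎

### A.4. Proof of Theorem 5.1

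**The inequalities.** Put $q=K^{1/2}$, $b'=\alpha b$ and $t'=\alpha t=L_{b'}r$. Choose $\mu>0$ such that $u_e:=\mu^{-1}(a_e/b_e')^{1/2}$ lies in $[1,q]$ for every edge. On this interval $|u-q/u|\le q-1$. Multiplying by $\mu(a_eb_e')^{1/2}$ gives

$$
|a_e-q\mu^2b_e'|\le(q-1)\mu\,(a_eb_e')^{1/2}.
$$

Since $\|r\|^2=\langle L_ac,r\rangle$ and $\langle c,t'\rangle=\langle c,L_{b'}r\rangle$, we obtain

$$
\begin{aligned}
\|r\|^2-q\mu^2\langle c,t'\rangle&=\sum_e(a_e-q\mu^2b_e')(\nabla c)_e(\nabla r)_e\\
&\le\frac{(q-1)\mu}2\sum_e\big(a_e(\nabla c)_e^2+b_e'(\nabla r)_e^2\big)\\
&=\frac{(q-1)\mu}2\langle r,c+t'\rangle\\
&\le\frac{(q-1)\mu}2\langle r,c+v\rangle\\
&\le\|r\|^2+\frac{(q-1)^2\mu^2}{16}\|c+v\|^2 .
\end{aligned}
$$

Because $\langle c,r\rangle\ge0$, this yields

$$
-\langle c,v\rangle\le-\langle c,t'\rangle\le\frac{(q-1)^2}{16q}\|c+v\|^2 .
$$

Now (5.1) follows from $\|c-v\|^2=\|c+v\|^2-4\langle c,v\rangle$ and $1+(q-1)^2/(4q)=\Gamma^2$.

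Next, $\langle r,c+t\rangle\ge0$ implies $\|c+t\|\le\|f\|$. The parallelogram identity and (5.1) with $v=t$ give $\|c\|^2+\|t\|^2\le\frac12(1+\Gamma^2)\|f\|^2$, which is (5.2).

**Optimality.** For $K=1$, constant images give equality. For $K>1$, continuity allows us to assume that $\Gamma$ is rational.

We use images and conductances that are the same in every row, with $a=b=1$ on the vertical edges. The problem then reduces to a path. Divide the path into three bands of integer lengths $\ell$, $(\Gamma-1)\ell$ and $\ell$, with $\ell\ge2$.

Let $[x,y]$ be the zero-sum signal that is constant on each band and equals $x$ and $y$ on the outer bands. Its two jumps, taken as outer value minus middle value, are $(\Gamma x+y,\ x+\Gamma y)/(\Gamma-1)$. Also,

$$
\langle[x,y],[x',y']\rangle=\frac\ell{\Gamma-1}\big(x(\Gamma x'+y')+y(x'+\Gamma y')\big). \tag{A.5}
$$

With $\sigma=K^{1/4}$ and $d=(\sigma^2-1)/2$, set

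$$
\rho=[\sigma,-1],\qquad t=[1/\sigma,1],\qquad c=(2/d)\rho-t .
$$

Multiplied by $\Gamma-1$, the jumps of $\rho$ are $(d,d/\sigma)$ and those of $c$ are $(d/\sigma^2,-d/\sigma)$. By (A.5), in units of $\ell/(\Gamma-1)$ we have $\|c+t\|^2=8/\sigma$ and $\langle c,t\rangle=-2d^2/\sigma^3$. Hence

$$
\frac{\|c-t\|^2}{\|c+t\|^2}=1+\frac{d^2}{\sigma^2}=\Gamma^2. \tag{A.6}
$$

Let $N=\ell(\Gamma-1)/d$. On the left and right interface edges, take

$$
a=N(\sigma^3,\sigma),\qquad b=N(1/\sigma,\sigma).
$$

On all other horizontal edges, take $a=b=s$. The defect is then $\sigma^4=K$.

At each interface, $b$ times the jump of $\rho$ equals the sum of $t$ over the outer band. Likewise, $a$ times the jump of $c$ equals the sum of $\rho$ over that band. By (3.3), the zero-sum solutions of $L_b\rho_s=t$ and $L_ac_s=\rho_s$ therefore converge to $\rho$ and $c$ as $s\to\infty$.

Finally, replace $(a,b)$ by $(\epsilon a,b/\epsilon)$, which leaves $K$ unchanged. Then $(c_s,t)$ is the decomposition of $f=c_s+t+\epsilon\rho_s$. Letting $\epsilon\to0$ and $s\to\infty$, we see from (A.6) that neither constant can be lowered. ∎

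### A.5. Proof of Proposition 5.3

On the $2\times(6m-4)$ grid, let $\mathcal P$ consist of $m$ vertical bands of widths $6,\dots,6,2$. Let $\mathcal Q$ consist of $m$ bands of widths $2,6,\dots,6$. Both partitions are admissible. Only finitely many cell graphs occur, so $\gamma$ can be chosen independently of $m$.

The overlap matrix is lower bidiagonal, with $4$ on the diagonal and $8$ below it. Its inverse has entries $(-2)^{j-i}/4$ for $j\ge i$. Every cell has $4$ or $12$ pixels, so $p=\|\Pi\|$ lies between two absolute multiples of $2^m$.

Take the largest $m$ for which $\tau\le1/8$ in Lemma A.1. Then $m=O(\log(1/\omega))$, and $p$ is at least an absolute multiple of $\omega^{-1/2}$. The lemma gives $\|T\|\ge p-4\tau p\ge p/2$. ∎
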